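# At Most Three Parameters Cancel: Complexity Increase along Deterministic Causal Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $Y$ is a function of $X$, conditional independencies cannot tell which of the two is the direct cause of a third variable. Lemeire et al. proposed to choose the simpler relation, assuming that complexity does not decrease along a causal path. We prove that complexity is additive up to an absolute constant. If two arbitrary analytic families of mechanisms are composed through a scalar deterministic variable, at most three parameters cancel. The bound is sharp, and generically every cancellation is a Möbius transformation of that variable on one fixed scale. If the mechanisms share a cause, the only other possibility is a rescaling combined with a shift that depends on that cause. We also prove a version in bits for arbitrary independent priors. The complexity criterion is correct with probability tending to one, unless the prior of the first mechanism gives positive mass to a Möbius family.

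## 1 Introduction

This paper determines how much of the complexity of a causal mechanism can be undone by the next one. Consider $X\to Y\to Z$ with $Y=f(X)$. Each of $X$ and $Y$ screens off the other from $Z$, so independence-based learning [1] cannot choose between the edges $X-Z$ and $Y-Z$. Lemeire, Meganck, Cartella, Liu and Statnikov [2] choose the edge with the simpler relation. Their method rests on the *Complexity Increase Assumption*, and it fails when the complexities of two mechanisms cancel. They identified linear bijections as one failure and used simulations to argue that cancellation becomes rare in richer function classes. This leaves open which mechanisms can cancel, and by how much.

Let $g$ be the mechanism of $Z$, which may be noisy, and let $k$ count the effective parameters of a family of relations. We prove

$$k(f)+k(g)-3\;\le\;k(g\circ f)\;\le\;k(f)+k(g). \tag{1}$$

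The families need only be analytic and have separate parameters. They may be of any size, and the second family may be designed to undo the first. Theorem 7 gives the exact loss and classifies all cancellations, also when the mechanisms share causes. Theorem 10 turns this into a statement about Kolmogorov complexity under any pair of independent priors.

Algorithmic independence of mechanisms [3, 4] is known to prevent a decrease of complexity under an invertible map [5]. That argument allows a tie, so it cannot select an edge. Other work on deterministic relations orients a single pair [6], treats linear systems [7], or identifies part of the graph from sparsity [8].

The closest mathematical results come from Hrushovski's group configuration [9]. Two $k$-dimensional algebraic families of plane curves have a composite of dimension at least $k$. Equality produces a group acting on a curve, and such a group has dimension at most three; see also [10, 11]. These results concern *total* cancellation, and for algebraic curves our description of ties is essentially contained in them. For two families of dimension 100 they give a composite of dimension at least 101, whereas Eq. 1 gives 197. Additive formulas are known for particular classes, such as polynomials [12], rational maps [13] and polynomial networks [14]. We know of no earlier additive bound for general families, even algebraic ones.

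We first express cancellations as vector fields and prove the classification. We then apply it to the complexity criterion, and finish with examples showing that the results are sharp.

## 2 The problem

Let $Y=f_a(\boldsymbol X,\boldsymbol W)$ be a scalar variable. The causes $\boldsymbol X$ act on $Z$ only through $Y$. The *shared causes* $\boldsymbol W$, which may be absent, also act on $Z$ directly. The mechanism of $Z$ is a function $g_b(y,w,t)$. If $Z$ is deterministic, $g_b$ gives its value. If $Z$ is noisy, $g_b$ is its conditional density and $t$ includes the value of $Z$. Any other direct causes of $Z$ are also placed in $t$.

The equivalent edges $Y-Z$ and $\boldsymbol X-Z$ carry, respectively, the relations $g_b$ and

$$h_{a,b}(x,w,t)=g_b(f_a(x,w),w,t).$$

A *box* is a product of open intervals, and a prime always denotes $\partial/\partial y$.

**Assumption 1** *Each of $a,b,x,w,y,t$ ranges over a box, and $f$ takes values in the interval of $y$. The functions $f$ and $g$ are real-analytic jointly in their parameters and arguments. Every $f_a$ depends on $x$, and every $g_b$ depends on $y$.*

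Independence of the mechanisms means, for now, that $(a,b)$ ranges over a product.

### 2.1 Complexity of a relation

**Definition 1** *The rank of an analytic family $\psi_\theta$ at $\theta$ is the dimension of the real vector space spanned by the functions $\partial\psi_\theta/\partial\theta_i$. The complexity $k(\psi)$ is the maximal rank. A pair $(a,b)$ is regular if $f$, $g$ and $h$ all have maximal rank there.*

Thus $k$ counts the parameters left after all redundancy is removed. It is the coefficient of $\frac12\log(\text{sample size})$ in the usual two-part code [15], on which the estimator of [2] is based. Equivalent edges predict $Z$ equally well, so their codes differ only in the description of the relation. We study the number of cancelled parameters,

$$d=k(f)+k(g)-k(h).$$

The following standard facts will be used throughout.

**Property 1** *Let $E_\theta$ and $\tilde E_\theta$ each be spanned by finitely many functions that are jointly analytic in $\theta$ and their arguments, all ranging over boxes.*

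*(a) The dimension of $E_\theta$ is maximal on an open set, whose complement lies in the zero set of a non-zero analytic function.*

*(b) Near a point where $E_\theta$, $\tilde E_\theta$ and their sum have maximal dimension, these spaces and $E_\theta\cap\tilde E_\theta$ have bases analytic in $\theta$.*

*(c) Let $E$ be a fixed finite-dimensional space of analytic functions. The set of $\theta$ with $E_\theta\subseteq E$ is either closed and nowhere dense, or the whole box. In the second case the $\theta$-derivatives of the spanning functions lie in $E$.*

**Proof** Linear independence of functions is witnessed by their values at finitely many points. So (a) follows by taking a minor of a matrix of values. In (b), one such evaluation is injective on $E_\theta+\tilde E_\theta$ for all nearby $\theta$, and Cramer's rule applies. In (c), the coefficients of a member of $E$ in a fixed basis are linear in finitely many of its values. Membership is therefore an analytic identity, which can be continued and differentiated. ∎

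By (a), almost every pair is regular. By (c), a finite-dimensional sum $\sum_\theta E_\theta$ does not change when $\theta$ is confined to a smaller box.

### 2.2 Cancelling directions

Fix a regular pair $(a_0,b_0)$. The map $(x,w)\mapsto(f_{a_0}(x,w),w)$ is open wherever $\nabla_xf_{a_0}\ne0$. After reordering $x=(x_1,\bar x)$, we can therefore choose a point where $\partial f_{a_0}/\partial x_1\neq0$ and where $g_{b_0}'\neq0$ at the corresponding $y$. Near it, solve $y=f_a(x,w)$ as $x_1=u_a(y,w,\bar x)$.

We work on small boxes where $u'$ and $g'$ do not vanish, and write $\Omega$ for the box of $(y,w)$. With $\partial_\xi$ denoting a directional derivative in the parameters, put

$$F_a=\{\partial_\xi u_a/u_a'\}_\xi,\qquad G_b=\{\partial_\eta g_b/g_b'\}_\eta,\qquad I_{a,b}=F_a\cap G_b.$$

These are real vector spaces of functions of $(y,w,\bar x,t)$. Members of $I_{a,b}$ depend on neither $\bar x$ nor $t$, so they are functions on $\Omega$. We call them *cancelling directions*. Each is an infinitesimal change of $Y$ that the first mechanism can make and the second can undo.

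**Property 2** *On a box $A_0\times B_0$ around $(a_0,b_0)$, the space $I_{a,b}$ has dimension $d$ and an analytic basis.*

**Proof** At $x_1=u_a(y,w,\bar x)$ the chain rule gives

$$\partial_\xi f=-\frac{\partial_\xi u}{u'},\qquad \partial_{(\xi,\eta)}h=g'\left(\frac{\partial_\eta g}{g'}-\frac{\partial_\xi u}{u'}\right). \tag{2}$$

Restricting analytic functions to an open set preserves linear independence. Hence the ranks of $f$, $g$ and $h$ are $\dim F_a$, $\dim G_b$ and $\dim(F_a+G_b)$. Take a box of regular pairs and apply Property 1(b). ∎

This is the calculation behind Terracini's lemma on secant varieties. The difficulty is that $I_{a,b}$ moves with both parameters, and neither family need be closed under the transformations it generates.

We therefore collect all cancelling directions together. Regard a function $v$ as the vector field $v\,\partial_y$, with bracket $[v,\tilde v]=v\tilde v'-\tilde vv'$. Let

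$$L=\sum_{(a,b)\in A_0\times B_0}I_{a,b},$$

and let $S$ be the real Lie algebra generated by $L$. The next property is where independence first enters.

**Property 3** *$L$ is finite-dimensional.*

**Proof** Let $v_1(a,b),\dots,v_d(a,b)$ be an analytic basis of $I_{a,b}$. The space $\sum_b I_{a,b}$ lies in $F_a$, so its dimension attains a maximum $r$ at some $a_1$. At $a_1$, choose a basis of the form $v_{i_j}(a_1,b_j)$, $j=1,\dots,r$.

For $a$ near $a_1$ the functions $v_{i_j}(a,b_j)$ remain independent, and so they span $\sum_bI_{a,b}$. Therefore $I_{a,b}\subseteq G_{b_1}+\dots+G_{b_r}$ for these $a$ and all $b$. Property 1(c) extends the inclusion to $A_0\times B_0$. ∎

We do not yet know that $S$ is finite-dimensional, but some brackets can be controlled.

**Property 4** *On some box $A_1\times B_1\subseteq A_0\times B_0$ there are spaces $P_a\subseteq F_a\cap S$ and $Q_b\subseteq G_b\cap S$, with analytic bases, such that $P_a\cap Q_b=I_{a,b}$. The sums $P=\sum_aP_a$ and $Q=\sum_bQ_b$ are finite-dimensional, and*

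$$[P_a,P_a]\subseteq P,\qquad [Q_b,Q_b]\subseteq Q. \tag{3}$$

**Proof** Put $L_1=L$ and $L_{j+1}=L_j+[L_j,L_j]$. These are finite-dimensional subspaces of $S$. The numbers $\min_a\dim(F_a\cap L_j)$ are non-decreasing in $j$ and at most $k(f)$. Each is attained on an open dense set. Two consecutive ones are equal, so on some box $A_1$ the spaces

$$P_a=F_a\cap L_j=F_a\cap L_{j+1}$$

have an analytic basis. They contain $I_{a,b}$, and $P\subseteq L_j$.

Let $p,q$ be members of this basis. Locally $p=\partial_\xi u/u'$ and $q=\partial_\zeta u/u'$ for analytic vector fields $\xi,\zeta$ on the parameter box. The operators $\partial_\xi-p\,\partial_y$ and $\partial_\zeta-q\,\partial_y$ annihilate $u$. So does their commutator, which gives

$$\partial_\xi q-\partial_\zeta p-[p,q]=\partial_{[\xi,\zeta]}u/u'\in F_a.$$

The first two terms lie in $P$ by Property 1(c). The left side thus lies in $F_a\cap L_{j+1}=P_a$, and hence $[p,q]\in P$. The same argument with $g$ in place of $u$ gives $Q_b$. ∎

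### 2.3 The cancellation theorem

We will show that certain invariants of $S$ have no poles, and so are constant. Since our functions are defined only locally, poles have to be understood through valuations.

Let $\mathcal M$ be the field of fractions of the analytic functions on $\Omega$. A valuation ring $\mathcal O$ of $\mathcal M$ has the form $\{v:|v|\le1\}$. Here $|\cdot|$ is multiplicative, sends non-zero elements into a totally ordered group, and satisfies $|v+\tilde v|\le\max(|v|,|\tilde v|)$. We use two facts [16, 5.18 and 5.22]:

- Valuation rings are integrally closed.
- The intersection of all valuation rings of a field that contain a given subring is the integral closure of that subring in the field.

An element of $\mathcal M$ that is algebraic over $\mathbb R$ is constant. So *an element lying in every valuation ring $\mathcal O\supseteq\mathbb R$ is constant.*

The next property is the main step.

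**Property 5** *Suppose $d>0$, and let $\mathcal O\supseteq\mathbb R$ be a valuation ring of $\mathcal M$. There are a non-zero $e\in L$ and a Noetherian $\mathbb R$-algebra $\mathcal R\subseteq\mathcal O$ such that the derivation $\delta=e\,\partial_y$ maps $\mathcal R$ into itself and $S\subseteq\mathcal Re$.*

**Proof** Non-zero reals have valuation 1. So on a non-zero finite-dimensional real subspace $E$ of $\mathcal M$, the valuation attains a maximum, and the elements of smaller valuation form a proper subspace $E^-$. By Property 1(c) there is a box $A_2\times B_2\subseteq A_1\times B_1$ throughout which

$$P_a\not\subseteq P^-,\qquad Q_b\not\subseteq Q^-,\qquad I_{a,b}\not\subseteq L^-.$$

Taking unions over this box, put

$$P^*=\bigcup_a P_a\setminus P^-,\qquad Q^*=\bigcup_b Q_b\setminus Q^-,\qquad L^*=\bigcup_{a,b}I_{a,b}\setminus L^-.$$

A vector space is spanned by the complement of any proper subspace. With Property 1(c), this shows that these sets span $P$, $Q$ and $L$.

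Let $\mathcal R$ be the $\mathbb R$-algebra generated by all quotients of two elements of $P^*$, of two elements of $Q^*$, and of two elements of $L^*$. These quotients have valuation 1, so $\mathcal R\subseteq\mathcal O$. Fix $p_0\in P^*$, $q_0\in Q^*$ and $e\in L^*$. Then $\mathcal R$ is a localization of the algebra generated by the finite-dimensional spaces $P/p_0$, $Q/q_0$ and $L/e$. Hence it is Noetherian.

Write $\lambda(v)=\delta v/v$. Take $(a,b)\in A_2\times B_2$, any $p\in P_a\setminus P^-$ and any $v\in I_{a,b}\setminus L^-$. Both $p$ and $v$ lie in $P_a$, so Eq. 3 gives

$$\lambda(v)-\lambda(p)=\frac ev\cdot\frac{[p,v]}{p}\in\mathcal R. \tag{4}$$

Likewise $\lambda(v)-\lambda(q)\in\mathcal R$ for any $q\in Q_b\setminus Q^-$.

Such a $v$ exists for *every* combination of $a$ and $b$. It follows that $\lambda(p)\equiv\lambda(q)$ modulo $\mathcal R$ for all $p\in P^*$ and $q\in Q^*$. By Eq. 4 again, $\lambda$ is constant modulo $\mathcal R$ on $P^*\cup Q^*\cup L^*$. Each generator $v_1/v_2$ of $\mathcal R$ therefore satisfies

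$$\delta(v_1/v_2)=(v_1/v_2)\,\big(\lambda(v_1)-\lambda(v_2)\big)\in\mathcal R.$$

So $\delta\mathcal R\subseteq\mathcal R$. Finally, $[re,\tilde re]=(r\,\delta\tilde r-\tilde r\,\delta r)e$. Thus $\mathcal Re$ is a Lie algebra containing $L$, and it contains $S$. ∎

Let $\mathrm{Wr}(v_1,v_2,v_3)$ be the determinant with rows $(v_i)$, $(v_i')$, $(v_i'')$. For three vector fields this Wronskian does not depend on the coordinate $y$, a fact familiar from the study of their identities [17].

**Property 6** *(a) The Wronskian of any three elements of $S$ is constant. (b) If $v,\tilde v\in S$, $v\ne0$ and $[v,\tilde v]=cv$ with $c\in\mathcal M$ and $c'=0$, then $c$ is constant.*

**Proof** We may suppose $d>0$. Take any valuation ring $\mathcal O\supseteq\mathbb R$ and apply Property 5.

For (a), write $v_i=r_ie$ with $r_i\in\mathcal R$. Since $\delta r=er'$ and $\delta^2r=e^2r''+ee'r'$,

$$\mathrm{Wr}(v_1,v_2,v_3)=e^3\,\mathrm{Wr}(r_1,r_2,r_3)=\det(r_i,\delta r_i,\delta^2r_i)\in\mathcal R\subseteq\mathcal O.$$

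For (b), repeated brackets with $\tilde v$ give $c^jv\in S$ for all $j\ge0$. So $\mathcal R[c]\subseteq(e/v)\mathcal R$. As $\mathcal R$ is Noetherian, $\mathcal R[c]$ is a finitely generated $\mathcal R$-module. Then $c$ is integral over $\mathcal R$ and lies in $\mathcal O$.

Both elements lie in every $\mathcal O$, so they are constant. ∎

**Definition 2** *A scale is an analytic coordinate $\hat y=\varphi(y,w)$ on a box, with $\varphi'\ne0$ everywhere. On this scale the first mechanism reads $\hat f_a(x,w)=\varphi(f_a(x,w),w)$. A Möbius map is a non-constant map $\hat y\mapsto(c_1\hat y+c_2)/(c_3\hat y+c_4)$.*

A change of scale replaces a vector field $v$ by $\varphi'v$ and preserves brackets. Put $k_S(f)=\min_{a\in A_0}\dim(F_a\cap S)$ and $k_S(g)=\min_{b\in B_0}\dim(G_b\cap S)$.

**Theorem 7 (Cancellation)** *Under Assumption 1, let $(a_0,b_0)$ be regular. There is a single scale, not varying with $(a,b)$, for which the following hold.*

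*(i) At least one of two cases occurs:*

- *Projective case: every element of $S$ is $c_0+c_1\hat y+c_2\hat y^2$, with real constants $c_i$.*
- *Additive case: every element of $S$ is $c\,\hat y+m(w)$, with a real constant $c$.*

*Without shared causes, the projective case always holds.*

*(ii) There are a neighbourhood $U$ of $(a_0,b_0)$ and a box $D$ of values $(x,w)$ with this property. If $(a,b),(\tilde a,\tilde b)\in U$ give the same $h$, then on $D$ we have $\hat f_{\tilde a}=M\circ\hat f_a$ for a Möbius map $M$ in the projective case, and $\hat f_{\tilde a}=c\hat f_a+m(w)$ with $c\neq0$ in the additive case.*

*(iii) In the projective case,*

$$d=k_S(f)+k_S(g)-\dim S\;\le\;3. \tag{5}$$

**Proof** (i) We may suppose $S\ne0$. Any non-zero $v\in S$ can be turned into the field $1$ by taking $\varphi=\int dy/v$ on a smaller box. We call this straightening $v$, and we drop the hat in the calculations.

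Suppose first that $\mathrm{Wr}(v_1,v_2,v_3)\neq0$ for some elements of $S$. For any $v_4\in S$, the $4\times4$ determinant with rows $(v_i),(v_i),(v_i'),(v_i'')$ vanishes. Expand it along the first row. By Property 6(a), this expresses $v_4$ as a real linear combination of $v_1,v_2,v_3$. So $\dim S=3$. Restriction to a fixed $w$ is injective on $S$, because the Wronskian is a non-zero constant.

By Lie's classification [18, Ch. 2], a three-dimensional Lie algebra of analytic vector fields on an interval is isomorphic to the span of $1,y,y^2$. Hence $S$ has a basis with

$$[e_0,e_1]=e_0,\qquad [e_0,e_2]=2e_1,\qquad [e_1,e_2]=e_2.$$

Straighten $e_0$. The first relation gives $e_1=y+m(w)$, and a shift of the scale makes $e_1=y$. The second gives $e_2=y^2+\tilde m(w)$, and the third forces $\tilde m=0$. This is the projective case.

Suppose next that all Wronskians vanish. If $S$ is abelian, straighten any non-zero element. Every $v\in S$ then has $v'=0$, which is the additive case. Otherwise straighten a non-zero bracket, so that $v_1v_2'-v_2v_1'=1$. Differentiating this identity and using $\mathrm{Wr}(1,v_1,v_2)=0$, we get

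$$v_1v_2''-v_2v_1''=0,\qquad v_1'v_2''-v_2'v_1''=0.$$

This linear system in $v_1'',v_2''$ has determinant $\pm1$, so $v_1''=v_2''=0$. At least one $v_i'$ is non-zero, and $0=\mathrm{Wr}(1,v_i,v)=v_i'v''$ for every $v\in S$. So $v=c(w)y+m(w)$. Since $[1,v]=c\cdot1$, Property 6(b) makes $c$ constant. This is again the additive case. When $w$ is absent, the additive case is contained in the projective one.

(ii) By the constant rank theorem, $(a_0,b_0)$ has arbitrarily small neighbourhoods $U$ in which the level sets of $(a,b)\mapsto h_{a,b}$ are connected manifolds. Take $(y,w)$ in the domain of the scale, and let $D$ be a small box around a point $(u_{a_0}(y,w,\bar x),\bar x,w)$. For $D$ and $U$ small enough, $\hat f_a$ is defined and Eq. 2 holds on $D$ for all $(a,b)\in U$.

Join the two pairs by a smooth path $(a(\tau),b(\tau))$ in their level set. By Eq. 2,

$$\frac{\partial}{\partial\tau}\hat f_{a(\tau)}(x,w)=-v_\tau\big(\hat f_{a(\tau)}(x,w),w\big),\qquad v_\tau\in L\subseteq S. \tag{6}$$

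In the projective case this is a Riccati equation whose coefficients depend only on $\tau$. Its solution is a Möbius function of the initial value. In the additive case the equation is linear, and its solution has the stated form.

(iii) We have $d\le\dim S\le3$. If $d=0$ then $S=0$ and Eq. 5 is trivial, so let $d>0$. We claim that $P_a+Q_b=S$ on $A_1\times B_1$.

Suppose not. The dimensions of $P_a$, $Q_b$ and their intersection are constant. The sum has dimension at most two and the intersection is non-zero. So one space contains the other, say $P_a\subseteq Q_b$ for all $a,b$. Then $I_{a,b}=P_a$ and $L=P\subseteq Q_b$. If $\dim L=1$, then $S=L$. If $\dim L=2$, then $Q_b=L$ for all $b$, and Eq. 3 again gives $S=L$. Either way $S\subseteq Q_b$, a contradiction.

Hence $F_a\cap S$ and $G_b\cap S$ have sum $S$ and intersection $I_{a,b}$. Choosing $(a,b)\in A_1\times B_1$ where both have minimal dimension gives Eq. 5. ∎

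This proves Eq. 1. The formula in Eq. 5 is analogous to Kneser's theorem [19], in which a subgroup accounts for the deficiency of a sumset.

## 3 The complexity criterion

### 3.1 Complexity increase

**Theorem 8** *Consider a path $\boldsymbol X\to Y_1\to\dots\to Y_{r-1}\to Z$ without shared causes. Let its mechanisms $f_1,\dots,f_r$ have separate parameters, let every $Y_j$ be scalar and deterministic, and let consecutive mechanisms satisfy Assumption 1. Then*

$$\sum_{j=1}^rk(f_j)-3(r-1)\;\le\;k(f_r\circ\dots\circ f_1)\;\le\;\sum_{j=1}^rk(f_j).$$

**Proof** A non-constant analytic function has an image with non-empty interior. So every partial composite depends on its input and satisfies Assumption 1. Apply Eq. 1 repeatedly. ∎

Theorem 7(ii) can also be applied to the two parts of the path on either side of $Y_j$. Given the families, the end-to-end relation then determines $Y_j$ as a function of $\boldsymbol X$, locally and generically, up to a Möbius map on a fixed scale. This holds even if $Y_j$ is never observed.

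We now describe ties, allowing shared causes again.

**Definition 3** *A set of parameters $a$ is a Möbius set if, on one scale and one box of values $(x,w)$, any two of its members satisfy $\hat f_{\tilde a}(x,w)=M_w(\hat f_a(x,w))$. The Möbius map $M_w$ may depend on $a$, $\tilde a$ and $w$, but not on $x$.*

**Theorem 9** *Under Assumption 1, $k(h)\ge k(g)$. If equality holds, some non-empty open set of parameters $a$ is a Möbius set. Without shared causes, equality holds exactly when $F_a\subseteq S\subseteq G_b$ throughout $A_0\times B_0$.*

**Proof** We have $k(h)=\dim(F_a+G_b)\ge k(g)$, with equality exactly when $F_a\subseteq G_b$. In that event $F_a=I_{a,b}\subseteq L$. So Eq. 6 holds along every path near $a_0$, and a neighbourhood of $a_0$ is a Möbius set. Also $d=k(f)=k_S(f)$. Without shared causes, Eq. 5 then gives $k_S(g)=\dim S$, that is, $S\subseteq G_b$. The converse is immediate. ∎

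In particular, suppose that for some fixed $w$ the family $f_a(\cdot,w)$ has at least four effective parameters. By Property 1(a) its rank is at least four at almost every $(a,w)$, so no open set is a Möbius set. The true edge $Y-Z$ is then strictly simpler than $\boldsymbol X-Z$, *whatever the family $g$ is*.

The same results apply to $X\leftarrow Y\to Z$ when $X$ is an invertible function of $Y$. Take $f$ to be the local inverse, which has the same complexity by Eq. 2.

### 3.2 Complexity in bits under arbitrary priors

Parameter counting suits priors with densities. We now allow any priors, including those carried by fractals or by lower-dimensional subfamilies.

For each of $f$, $g$ and $h$, fix a compact product of non-degenerate intervals in its domain. Let $K_n(\psi)$ be the least prefix complexity, given $n$, of a rational polynomial within $2^{-n}$ of $\psi$ on that set. Programs may consult an oracle representing knowledge of the families and priors. Any oracle that encodes the countably many maps and measures in the proof below will do. It does not depend on the drawn parameters.

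We use Kraft's inequality, and the fact that a distribution $\pi$ known to the oracle gives $K(z)\le-\log_2\pi(z)+O(1)$ [20]. We write $O_P(1)$ for a sequence bounded in probability.

**Theorem 10** *Under Assumption 1, draw $a$ and $b$ independently from arbitrary Borel probability measures $\mu$ and $\nu$. As $n\to\infty$:*

*(i) $K_n(h_{a,b})\ge K_n(g_b)-O_P(1)$.*

*(ii) Without shared causes, $K_n(h_{a,b})\ge K_n(f_a)+K_n(g_b)-3n-O_P(1)$.*

*(iii) If $\mu$ vanishes on every Borel Möbius set, then $K_n(h_{a,b})-K_n(g_b)\to\infty$ in probability. So the probability that the criterion fails to select the true edge tends to zero.*

**Proof** *Reduction to regular pairs.* Call the image of a $j$-dimensional box under an analytic embedding a $j$-cell. For $j=0,1,\dots$ in turn, choose countably many $j$-cells that carry as much as possible of the remaining mass of $\mu$, and remove that mass. This writes $\mu$ as a countable sum of measures, each carried by a cell and vanishing on all cells of lower dimension. Do the same for $\nu$.

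The zeros of a non-zero analytic function on a $j$-cell are covered by countably many $(j-1)$-cells. Indeed, at each zero the function or one of its partial derivatives vanishes with non-zero gradient. So each summand vanishes on such zero sets. By Fubini's theorem, the same holds for a product of two summands on the product of their cells.

Restrict $f$ and $g$ to these two cells. Assumption 1 still holds, and almost every pair is regular for the restricted families. Cover the regular pairs by countably many small compact products $\bar A\times\bar B$. Finitely many of the resulting product measures account for all but an arbitrarily small part of the probability. It therefore suffices to treat one of them, whose factors we again call $\mu$ and $\nu$. We may take $\bar A\times\bar B$ inside the neighbourhood $U$ of Theorem 7(ii).

*Coordinates.* By the constant rank theorem we may use $k(f)$ values of $f$ as the parameter $a$, and $k(g)$ values of $g$ as $b$. Likewise, a vector $c=c(a,b)$ of $k(h)$ values determines $h$. Choose all evaluation points in the fixed compact sets. Then $f$, $g$ and $h$ are bi-Lipschitz functions of $a$, $b$ and $c$ in the supremum norm.

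Let $\alpha,\beta,\gamma$ be the dyadic cubes of side $2^{-n}$ that contain $a,b,c$. Up to bounded terms, the three complexities are $K(\alpha|n)$, $K(\beta|n)$ and $K(\gamma|n)$. Moreover,

$$K(\alpha|n)\le-\log_2\mu(\alpha)+O(1),\qquad K(\beta|n)\le-\log_2\nu(\beta)+O(1). \tag{7}$$

*Proof of (ii).* By Theorem 7, at most three functions complete $c$ to a coordinate system for $(a,b)$. So $K(\alpha,\beta|n)\le K(\gamma|n)+3n+O(1)$. By Kraft's inequality, $K(\alpha,\beta|n)\ge-\log_2(\mu(\alpha)\nu(\beta))-m$ outside an event of probability at most $2^{-m}$. Combine these two bounds with Eq. 7.

*Proof of (i) and (iii).* Let $C$ denote constants independent of $m$ and $n$. If $K_n(h)\le K_n(g)+m$, then Eq. 7 gives $\nu(\beta)\le C2^{m-K(\gamma|n)}$.

By Eq. 2, the map $(a,b)\mapsto(a,c)$ is an immersion, and hence bi-Lipschitz on a small enough product. So each pair $(\alpha,\gamma)$ occurs with a bounded number of cubes $\beta$. Let $A_\gamma$ be the union of the cubes $\alpha$ that occur with $\gamma$ at some point of $\bar A\times\bar B$. Summing $\mu(\alpha)\nu(\beta)$ gives

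$$\Pr\big(K_n(h)\le K_n(g)+m\big)\le C2^m\sum_\gamma2^{-K(\gamma|n)}\mu(A_\gamma)\le C2^m\max_\gamma\mu(A_\gamma). \tag{8}$$

Letting $m\to-\infty$ proves (i).

For (iii) we show that the maximum in Eq. 8 tends to zero. Otherwise $\mu(A_{\gamma_n})\ge\varepsilon>0$ along a subsequence on which the cubes $\gamma_n$ converge to a point $c^*$. The points of $\bar A$ that lie in infinitely many $A_{\gamma_n}$ have mass at least $\varepsilon$. By compactness of $\bar B$, they all belong to the compact set

$$\{a\in\bar A:\ c(a,b)=c^*\text{ for some }b\in\bar B\}.$$

This is a Möbius set by Theorem 7(ii), which contradicts the hypothesis on $\mu$. ∎

### 3.3 Linearity

The linear exception noted in [2] is essentially the only one, provided that it is enlarged in two ways. Fractional linear maps must be included, and linearity must be allowed on any scale. The monomials and roots used in the simulations of [2], for example, are linear on the logarithmic scale.

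The exception cannot be removed. Let $\varphi(f_a(x))=M_a(\psi(x))$ and $g_b(y)=N_b(\varphi(y))$, where $M_a$ and $N_b$ are Möbius maps close to the identity. Give the three parameters of $N_b$ a density. Then $K_n(g_b)\ge3n-O_P(1)$ and $K_n(h_{a,b})\le3n+O(1)$. So the conclusion of Theorem 10(iii) fails for every prior on $a$.

## 4 Examples

Table 1 lists exact values. Parameters and arguments are restricted to boxes on which the formulas are analytic, and $l,m\ge1$.

| $f$ | $g$ | $k(f)$ | $k(g)$ | $d$ | Basis of $S$ |
|---|---|---|---|---|---|
| $a_1x^{a_2}$ | $b_1y^{b_2}$ | 2 | 2 | 2 | $1,\hat y$, with $\hat y=\log y$ |
| Polynomials of degree $l$ | Polynomials of degree $m$ | $l+1$ | $m+1$ | 2 | $1,y$ |
| Rational maps of degree $l$ | Rational maps of degree $m$ | $2l+1$ | $2m+1$ | 3 | $1,y,y^2$ |
| $a_1-1/(x+a_2)$ | $b_1-y/(1+b_2y)$ | 2 | 2 | 1 | $1,y,y^2$ |
| $x+\sum_{j=1}^ma_jw^j$ | $y+\sum_{j=1}^mb_jw^j$ | $m$ | $m$ | $m$ | $w,\dots,w^m$ |

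Table 1: Cancelled parameters for five pairs of families.

The first and last rows follow by composing the formulas. In the second row, a cancelling direction $v$ is rational, and $v\circ f$ is a polynomial of degree at most $l$. This forces $v$ to be affine, and every affine $v$ occurs.

In the third row, both families absorb Möbius maps, so $d\ge3$ and Theorem 7 gives equality. The same holds at each step of a longer path. The lower bounds in Eq. 1 and Theorem 8 are therefore attained by families of arbitrarily high complexity.

In the fourth row, $F_a$ is spanned by $1$ and $y^2-2a_1y$, while $G_b$ is spanned by $y^2$ and $1+2b_2y$. Their intersection is spanned by $y^2-2a_1y-a_1/b_2$. So a cancelling direction can depend on both mechanisms, and neither family need absorb all of $S$. Eq. 5 reads $1=2+2-3$.

The last row shows that additive cancellation is unbounded. Treating the pair $(Y,W)$ as a single intermediate variable, it also shows that Eq. 1 needs $Y$ to be scalar.

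Determinism is needed as well. Let $E_a$ be a standard Gaussian plus $\sum_{j=1}^m jN_j$, where the $N_j$ are Poisson with means $a_j$ and all terms are independent. Take $Y=X+E_a$ and $Z=Y+\tilde E_b$, with an independent noise of the same form. Then $P(Z|X)$ depends only on $a+b$, and $m$ parameters cancel.

## 5 Conclusions

Along a path of scalar deterministic variables, independent analytic mechanisms lose at most three parameters at each intermediate variable. The loss is accounted for exactly by a Lie algebra of Möbius transformations. Shared causes add one further possibility, which is additive. For these systems the Complexity Increase Assumption is a theorem, both for parameter counts and for description lengths under arbitrary independent priors. Outside Möbius families the increase is strict, as the selection of an edge requires.

The identification of intermediate variables is local, and the results concern ideal complexities. Finite-sample guarantees for a practical estimator remain open.
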